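# The Cost of Cut Elimination for Hybrid XPath with Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Areces, Cassano, Dutto and Fervari gave a sequent calculus $\mathbf G$ for Hybrid XPath with Data and stated a cut elimination theorem for it, without bounds. The statement needs a correction: it fails for $\mathbf G$, and holds for the calculus $\mathbf G^+$ in which one derived rule is made primitive. We show that cut elimination in $\mathbf G^+$ costs exactly three exponentials. Every valid sequent has a cut-free proof with exponentially many nominals, doubly exponential height and triply exponential tree size. If the signature has at least four modalities and one comparison, all three bounds are optimal up to a polynomial in the top exponent, even for sequents that have polynomial-size tree-like proofs with cut.

## 1 Introduction

Hybrid XPath with Data, $\mathrm{HXPath_D}$, is a modal logic for querying data graphs. Its expressions follow edges, jump to named nodes, and compare the data found at the ends of two paths.

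The logic was axiomatized by Areces and Fervari [3], and tableau calculi were proposed in [5, 4]. Baelde, Lunel and Schmitz [6] gave a sequent calculus for a more restricted data logic on finite trees. The work closest to ours is that of Areces, Cassano, Dutto and Fervari [1, 2]. They introduce a sequent calculus $\mathbf G$ in the labelled and hybrid tradition [10, 8], show that it is sound and complete, and argue by a Gentzen-style induction that its cuts can be eliminated.

That argument gives no bound on the resulting proof, and in first-order logic no elementary bound exists [14, 11]. We determine the cost for $\mathrm{HXPath_D}$.

A correction comes first. The valid sequent $\vdash @_i\langle\epsilon=_{\mathsf c}\epsilon\rangle$ has no cut-free proof in $\mathbf G$ (Prop. 5). We therefore add a three-premiss form of the right rule for comparisons. This rule is derivable in $\mathbf G$, and we call the resulting calculus $\mathbf G^+$.

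Our main results are Thms. 21 and 28. Write $\exp_1(x)=2^x$ and $\exp_{r+1}(x)=2^{\exp_r(x)}$. For a sequent of size $n$ with $\nu$ nominals, the upper bounds below hold with $f=O(n(\nu+\log n))$.

| Cut-free proofs in $\mathbf G^+$ | Sufficient for every valid sequent | Necessary for the sequent $S_m$ |
|---|---|---|
| nominals in a sequent | $\exp_1(f)$ | $(\exp_1(m)-1)/3$ |
| height | $\exp_2(f)$ | $\exp_2(m)$ |
| tree size | $\exp_3(f)$ | $\exp_3(m)/2$ |

The sequent $S_m$ has size $O(m)$ and uses one nominal, four modalities and one comparison. With cut, it has a tree-like proof of polynomial size in $\mathbf G$ itself. We know of no earlier bounds on cut elimination for this logic.

Several tools are borrowed. The upper bound is a semantic cut elimination in the style of Schütte [13], combined with a gluing of finite pieces as in mosaic arguments. The lower bound uses a spy point [7], the tree pebbling argument of Paterson and Hewitt [12], and a binary counter that forces an exponentially deep tree, as is common in description logic (see, e.g., [9]).

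**Outline.** Secs. 2 and 3 present the logic and the calculi. Sec. 4 treats soundness and derived rules. Sec. 5 proves cut-free completeness with a bounded supply of nominals. Sec. 6 derives the upper bounds and proves the lower bounds. Sec. 7 concludes.

## 2 Hybrid XPath with Data

Fix disjoint sets $\mathsf{Prop}$ and $\mathsf{Nom}$, both countably infinite, and $\mathsf{Mod}$ and $\mathsf{Cmp}$, both finite. Constants hidden in $O(\cdot)$ may depend on $|\mathsf{Mod}|$ and $|\mathsf{Cmp}|$.

**Definition 1.** Path and node expressions are given by
$$\alpha,\beta ::= \mathsf a\mid i{:}\mid\varphi?\mid\alpha\beta,\qquad \varphi,\psi ::= p\mid i\mid\bot\mid\varphi\to\psi\mid @_i\varphi\mid\langle\mathsf a\rangle\varphi\mid\langle\alpha\blacktriangle\beta\rangle .$$
Here $p\in\mathsf{Prop}$, $i\in\mathsf{Nom}$, $\mathsf a\in\mathsf{Mod}$, and $\blacktriangle$ is $=_{\mathsf c}$ or $\neq_{\mathsf c}$ with $\mathsf c\in\mathsf{Cmp}$. As in [2], we abbreviate:

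- $\neg\varphi:=\varphi\to\bot$, $\ \top:=\neg\bot$, $\ \varphi\vee\psi:=\neg\varphi\to\psi$, $\ \varphi\wedge\psi:=\neg(\varphi\to\neg\psi)$, $\ \epsilon:=\top?$;
- $\langle j{:}\rangle\varphi:=@_j\varphi$, $\ \langle\psi?\rangle\varphi:=\psi\wedge\varphi$, $\ \langle\alpha\beta\rangle\varphi:=\langle\alpha\rangle\langle\beta\rangle\varphi$, $\ [\alpha]\varphi:=\neg\langle\alpha\rangle\neg\varphi$.

The *size* of an expression counts one for each use of a grammar clause other than composition.

We treat a path as the list of its *steps* $\mathsf a$, $i{:}$ and $\varphi?$. A suffix of a path may be the empty list, for which we put $\langle\,\rangle\varphi:=\varphi$.

**Definition 2.** A *model* consists of a non-empty set of nodes, binary relations $R_{\mathsf a}$, equivalence relations $\approx_{\mathsf c}$, an assignment $g$ of nodes to nominals, and a valuation $V$. For nodes, $v\blacktriangle v'$ means $v\approx_{\mathsf c}v'$ or $v\not\approx_{\mathsf c}v'$, according to $\blacktriangle$.

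For $\gamma=\sigma_1\cdots\sigma_r$, a *$\gamma$-walk* from $u_0$ is a sequence $u_0,\dots,u_r$ such that:

- $u_{t-1}R_{\mathsf a}u_t$ if $\sigma_t=\mathsf a$;
- $u_t=g(j)$ if $\sigma_t=j{:}$;
- $u_t=u_{t-1}$ if $\sigma_t=\varphi?$. In this case the walk *tests $\varphi$ at $u_t$*.

At a node $u$, $p$ holds iff $u\in V(p)$, $i$ holds iff $u=g(i)$, and $@_i\varphi$ holds iff $\varphi$ holds at $g(i)$. The clauses for $\bot$, $\to$ and $\langle\mathsf a\rangle$ are the usual ones. Finally, $\langle\alpha\blacktriangle\beta\rangle$ holds at $u$ iff there are an $\alpha$-walk and a $\beta$-walk from $u$, with all tests true, whose ends satisfy $v\blacktriangle v'$.

## 3 Sequent Calculi for $\mathrm{HXPath_D}$

**Definition 3.** A *sequent* $\Gamma\vdash\Delta$ is a pair of finite sets of expressions of the forms $@_i\varphi$ and $\langle i{:}\blacktriangle j{:}\rangle$. Its size is the sum of the sizes of its members. A model *falsifies* it if it makes all of $\Gamma$ true and all of $\Delta$ false. It is *valid* if no model falsifies it.

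The rules of $\mathbf G$ [2] are listed below, with $\xi=@_i\langle\alpha\blacktriangle\beta\rangle$. The comma denotes union, so a principal expression may also belong to the context and be kept in the premisses.

| Rule | Premisses | Conclusion |
|---|---|---|
| (Ax) | none | $\varphi,\Gamma\vdash\Delta,\varphi$ |
| ($\bot$) | none | $@_i\bot,\Gamma\vdash\Delta$ |
| ($\to$L) | $\Gamma\vdash\Delta,@_i\varphi$ and $@_i\psi,\Gamma\vdash\Delta$ | $@_i(\varphi\to\psi),\Gamma\vdash\Delta$ |
| ($\to$R) | $@_i\varphi,\Gamma\vdash\Delta,@_i\psi$ | $\Gamma\vdash\Delta,@_i(\varphi\to\psi)$ |
| (@T) | $@_ii,\Gamma\vdash\Delta$ | $\Gamma\vdash\Delta$ |
| (@5) | $@_jk,@_ij,@_ik,\Gamma\vdash\Delta$ | $@_ij,@_ik,\Gamma\vdash\Delta$ |
| (Nom) | $@_ij,\Gamma\vdash\Delta$ | $\Gamma\vdash\Delta$ |
| (S$_1$) | $@_j\varphi,@_ij,@_i\varphi,\Gamma\vdash\Delta$ | $@_ij,@_i\varphi,\Gamma\vdash\Delta$ |
| (S$_2$) | $@_i\langle\mathsf a\rangle k,@_jk,@_i\langle\mathsf a\rangle j,\Gamma\vdash\Delta$ | $@_jk,@_i\langle\mathsf a\rangle j,\Gamma\vdash\Delta$ |
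| (S$_3$) | $\langle j{:}=_{\mathsf c}k{:}\rangle,@_ij,\langle i{:}=_{\mathsf c}k{:}\rangle,\Gamma\vdash\Delta$ | $@_ij,\langle i{:}=_{\mathsf c}k{:}\rangle,\Gamma\vdash\Delta$ |
| (@L) | $@_i\varphi,\Gamma\vdash\Delta$ | $@_j@_i\varphi,\Gamma\vdash\Delta$ |
| (@R) | $\Gamma\vdash\Delta,@_i\varphi$ | $\Gamma\vdash\Delta,@_j@_i\varphi$ |
| ($\langle\mathsf a\rangle$L) | $@_i\langle\mathsf a\rangle j,@_j\varphi,\Gamma\vdash\Delta$ | $@_i\langle\mathsf a\rangle\varphi,\Gamma\vdash\Delta$ |
| ($\langle\mathsf a\rangle$R) | $@_i\langle\mathsf a\rangle j,\Gamma\vdash\Delta,@_i\langle\mathsf a\rangle\varphi,@_j\varphi$ | $@_i\langle\mathsf a\rangle j,\Gamma\vdash\Delta,@_i\langle\mathsf a\rangle\varphi$ |
| ($\langle\blacktriangle\rangle$L) | $@_i\langle\alpha\rangle j,@_i\langle\beta\rangle k,\langle j{:}\blacktriangle k{:}\rangle,\Gamma\vdash\Delta$ | $\xi,\Gamma\vdash\Delta$ |
| ($\langle\blacktriangle\rangle$R) | $@_i\langle\alpha\rangle j,@_i\langle\beta\rangle k,\Gamma\vdash\Delta,\xi,\langle j{:}\blacktriangle k{:}\rangle$ | $@_i\langle\alpha\rangle j,@_i\langle\beta\rangle k,\Gamma\vdash\Delta,\xi$ |
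| (EqT) | $\langle i{:}=_{\mathsf c}i{:}\rangle,\Gamma\vdash\Delta$ | $\Gamma\vdash\Delta$ |
| (Eq5) | $\langle j{:}=_{\mathsf c}k{:}\rangle,\langle i{:}=_{\mathsf c}j{:}\rangle,\langle i{:}=_{\mathsf c}k{:}\rangle,\Gamma\vdash\Delta$ | $\langle i{:}=_{\mathsf c}j{:}\rangle,\langle i{:}=_{\mathsf c}k{:}\rangle,\Gamma\vdash\Delta$ |
| (NEqL) | $\Gamma\vdash\Delta,\langle i{:}=_{\mathsf c}j{:}\rangle$ | $\langle i{:}\neq_{\mathsf c}j{:}\rangle,\Gamma\vdash\Delta$ |
| (NEqR) | $\langle i{:}=_{\mathsf c}j{:}\rangle,\Gamma\vdash\Delta$ | $\Gamma\vdash\Delta,\langle i{:}\neq_{\mathsf c}j{:}\rangle$ |
| (WL), (WR) | $\Gamma\vdash\Delta$ | $\varphi,\Gamma\vdash\Delta$, resp. $\Gamma\vdash\Delta,\varphi$ |
| (Cut) | $\Gamma\vdash\Delta,\varphi$ and $\varphi,\Gamma'\vdash\Delta'$ | $\Gamma,\Gamma'\vdash\Delta,\Delta'$ |

In (Ax), $\varphi$ has the form $@_ip$, $@_ij$ or $\langle i{:}=_{\mathsf c}j{:}\rangle$. In (S$_1$), it has the form $p$, $\bot$ or $\langle\mathsf a\rangle k$. The nominal $j$ in (Nom) and ($\langle\mathsf a\rangle$L), and the distinct nominals $j,k$ in ($\langle\blacktriangle\rangle$L), may not occur in the conclusion. We call them *eigen-nominals*.

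**Definition 4.** A *proof* is a finite tree of rule applications whose leaves are axioms. Its *size* is its number of vertices. Its *height* is the largest number of vertices on a branch. Its *width* is the largest number of distinct nominals in one sequent. Its *number of symbols* is the sum, over its vertices, of the sizes of their sequents.

**Proposition 5.** *The valid sequent $\vdash @_i\langle\epsilon=_{\mathsf c}\epsilon\rangle$ has no cut-free proof in $\mathbf G$.*

*Proof.* Call a sequent *flat* if its antecedent has only expressions of the forms $@_jk$ and $\langle j{:}=_{\mathsf c'}k{:}\rangle$, and its consequent is contained in $\{@_i\langle\epsilon=_{\mathsf c}\epsilon\rangle\}$. A flat sequent is not an axiom. It is not a conclusion of ($\langle\blacktriangle\rangle$R), which would need some $@_i(\top\wedge j)$ in the antecedent. Every other cut-free rule with a flat conclusion has a flat premiss. Hence no flat sequent has a cut-free proof. ∎

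This sequent is proved with cuts in [2, Sec. 6], so the cut elimination theorem of [2] fails as stated. Its proof handles a cut against the expression $@_i\langle\alpha\rangle j$ of ($\langle\blacktriangle\rangle$R) only when $\alpha$ is a single modality. The remedy is to let the two path expressions be proved in premisses.

**Definition 6.** $\mathbf G^+$ is $\mathbf G$ together with the following rule, where $\xi=@_i\langle\alpha\blacktriangle\beta\rangle$ and $j,k$ are arbitrary:
$$\frac{\Gamma\vdash\Delta,\xi,@_i\langle\alpha\rangle j\qquad\Gamma\vdash\Delta,\xi,@_i\langle\beta\rangle k\qquad\Gamma\vdash\Delta,\xi,\langle j{:}\blacktriangle k{:}\rangle}{\Gamma\vdash\Delta,\xi}\ (\langle\blacktriangle\rangle\mathrm R^+).$$

## 4 Soundness and Derived Rules

**Lemma 7 (Soundness).** *If a model falsifies the conclusion of a rule of $\mathbf G^+$, then it falsifies some premiss after a change of $g$ on the eigen-nominals only. Hence provable sequents are valid.*

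*Proof.* The expression $@_i\langle\alpha\rangle j$ says that an $\alpha$-walk with true tests leads from $g(i)$ to $g(j)$. With this, the rules without eigen-nominals follow directly from Def. 2. For (Nom), put $g(j):=g(i)$. For ($\langle\mathsf a\rangle$L) and ($\langle\blacktriangle\rangle$L), send the eigen-nominals to witnesses of the principal expression. ∎

**Lemma 8.** *The rule $(\langle\blacktriangle\rangle\mathrm R^+)$ is derivable in $\mathbf G$ by a bounded number of inferences, with cuts only on $@_i\langle\alpha\rangle j$ and $@_i\langle\beta\rangle k$.*

*Proof.* Weaken the third premiss on the left by these two expressions, apply ($\langle\blacktriangle\rangle$R), and cut with the first two premisses. ∎

An *instance* of a sequent is obtained by renaming its nominals injectively and then substituting node expressions for proposition symbols.

**Lemma 9.** *For each fixed sequent provable in $\mathbf G$, its instances have $\mathbf G$-proofs whose number of symbols is polynomial in the size of the instance.*

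*Proof.* We first give polynomial proofs of $@_jk,@_j\theta\vdash @_k\theta$, by induction on $\theta$. We regard $\langle\alpha\rangle y$ and $\langle\beta\rangle z$, for fresh $y,z$, as the immediate subexpressions of $\langle\alpha\blacktriangle\beta\rangle$. This unfolds $\theta$ into a tree of linear size. Each vertex costs a bounded number of inferences, listed bottom-up and without weakenings.

- For $\theta=p$, use (S$_1$) and (Ax). For a nominal, use (@5) and (Ax). For $\bot$, use ($\bot$).
- For $\theta=\varphi\to\psi$, use ($\to$R), ($\to$L) and the inductive hypothesis (IH). For $\varphi$, first obtain $@_kj$ by (@T) and (@5).
- For $\theta=@_l\varphi$, use (@L), (@R), (@T) and the IH.
- For $\theta=\langle\mathsf a\rangle\varphi$, use ($\langle\mathsf a\rangle$L), (S$_1$), ($\langle\mathsf a\rangle$R), (@T) and the IH.
- For $\theta=\langle\alpha\blacktriangle\beta\rangle$, use ($\langle\blacktriangle\rangle$L) and Lemma 8. The IH proves the first two premisses. The third follows by (Ax), after (NEqL) and (NEqR) if needed.

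Now take a proof of the fixed sequent. Rename its eigen-nominals so that they avoid the instance, and perform the renaming and the substitution throughout. Only uses of (Ax) and (S$_1$) on a proposition symbol can become incorrect. Repair them with the sequents just proved, using (@T) in the first case and (Cut) in the second. ∎

## 5 Completeness

Throughout this section, $S$ is a non-empty sequent of size $n$. Let $K$ be its set of nominals and $\nu=|K|$. Let $\mathrm{Sub}$ be the set of node expressions occurring in $S$, including those inside tests. Let $\mathrm{Suf}$ consist of the empty list and the suffixes of the sides of comparisons in $\mathrm{Sub}$. Each of $K$, $\mathrm{Sub}$ and $\mathrm{Suf}$ has at most $n$ elements.

We build a countermodel from the assumption that $S$ has no cut-free proof within an exponentially large stock of nominals. The stock only yields finite pieces of a model. We will glue these along single data values, about which little needs to be remembered.

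### 5.1 Positions

**Definition 10.** A *marked model* has nodes, relations $R_{\mathsf a}$ and $\approx_{\mathsf c}$ as in a model, an assignment $g$ defined on $K$, and a set $\lambda(u)\subseteq\{+,-\}\times\mathrm{Sub}$ for each node $u$. The nodes in $g(K)$ are *named*.

A walk is *open* if $-\varphi\notin\lambda(u)$ whenever it tests $\varphi$ at $u$. It is *certified* if $+\varphi\in\lambda(u)$ whenever it tests $\varphi$ at $u$.

The marked model is *coherent* if the following hold at every node $u$.

- **(C1)** $\lambda(u)$ contains neither $+\bot$ nor a pair $+p,-p$. If $+j\in\lambda(u)$, then $u=g(j)$. If $-j\in\lambda(u)$, then $u\neq g(j)$.
- **(C2)** If $\lambda(u)$ contains $+(\varphi\to\psi)$, it contains $-\varphi$ or $+\psi$. If it contains $-(\varphi\to\psi)$, it contains $+\varphi$ and $-\psi$. If it contains $\pm @_j\varphi$, then $\pm\varphi\in\lambda(g(j))$.
- **(C3)** If $-\langle\mathsf a\rangle\varphi\in\lambda(u)$ and $uR_{\mathsf a}v$, then $-\varphi\in\lambda(v)$.
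- **(C4)** If $-\langle\alpha\blacktriangle\beta\rangle\in\lambda(u)$, no open $\alpha$-walk and open $\beta$-walk from $u$ have ends $v\blacktriangle v'$.

A node $u$ is *served in* a set $Y$ of nodes if both of the following hold.

- For each $+\langle\mathsf a\rangle\varphi\in\lambda(u)$, some $v\in Y$ has $uR_{\mathsf a}v$ and $+\varphi\in\lambda(v)$.
- For each $+\langle\alpha\blacktriangle\beta\rangle\in\lambda(u)$, there are certified $\alpha$- and $\beta$-walks from $u$, inside $Y$, with ends $v\blacktriangle v'$.

We write sequents as sets of signed expressions, with $+$ for the antecedent and $-$ for the consequent. For a finite set $X\supseteq K$ of nominals, let $E(X)$ consist of:

- all $\langle x{:}\blacktriangle y{:}\rangle$ with $x,y\in X$;
- all $@_x\theta$ with $x\in X$, where $\theta$ is in $\mathrm{Sub}$ or is a subexpression of some $\langle\gamma\rangle y$ with $\gamma\in\mathrm{Suf}\cup\mathsf{Mod}$ and $y\in X$.

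Thus $|E(X)|=O(n|X|^2)$. Fix a finite set $P\supseteq K$ of nominals. Its cardinality is chosen in Sec. 5.3.

**Definition 11.** A sequent over $E(P)$ is *consistent* if it has no cut-free $\mathbf G^+$-proof made of sequents over $E(P)$.

A *position* is a pair $(X,H)$ such that $K\subseteq X\subseteq P$, the sequent $H\supseteq S$ is maximal among the consistent sequents over $E(X)$, and the following holds for each sign.

- **(F)** Let $x\in X$, $y\in P$ and $\varphi\in\mathrm{Sub}$. If $H\cup\{+@_xy,\pm @_y\varphi\}$ is consistent, then $\{+@_xy',\pm @_{y'}\varphi\}\subseteq H$ for some $y'\in X$.

A position $(X',H')$ *extends* $(X,H)$ if $X\subseteq X'$ and $H\subseteq H'$. The *cost* of the extension is $|X'|-|X|$.

By weakening, subsets of consistent sequents are consistent. A consistent sequent is not an axiom. If it is the conclusion of a cut-free inference over $E(P)$, then some premiss is consistent. In this section we always keep principal expressions in the premisses. So a maximal consistent $H$ over $E(X)$ is *saturated*: every such inference over $E(X)$ with conclusion $H$ has $H$ among its premisses.

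For a position $(X,H)$, put $x\sim y$ iff $+@_xy\in H$. By (@T) and (@5), this is an equivalence on $X$. The *marked model of the position* has the classes $[x]$ as nodes, with $g(j)=[j]$ and
$$[x]R_{\mathsf a}[y]\iff +@_x\langle\mathsf a\rangle y\in H,\qquad [x]\approx_{\mathsf c}[y]\iff +\langle x{:}=_{\mathsf c}y{:}\rangle\in H,$$
$$\lambda([x])=\{\pm\varphi:\varphi\in\mathrm{Sub},\ \pm @_y\varphi\in H\text{ for some }y\sim x\}.$$
The relation $R_{\mathsf a}$ is well defined by (S$_1$) and (S$_2$). The relation $\approx_{\mathsf c}$ is a well-defined equivalence by (EqT), (Eq5) and (S$_3$).

**Lemma 12.** *Let $(X,H)$ be a position.*

1. *If $+\langle x{:}\blacktriangle y{:}\rangle\in H$, then $[x]\blacktriangle[y]$. If $-\langle x{:}\blacktriangle y{:}\rangle\in H$, then not $[x]\blacktriangle[y]$.*
2. *The marked model of $(X,H)$ is coherent.*
3. *The map $[x]\mapsto[x]$ embeds it into the marked model of any extension. This map preserves and reflects $R_{\mathsf a}$ and $\approx_{\mathsf c}$, and leaves $\lambda$ unchanged.*

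*Proof.* (1) For $=_{\mathsf c}$, use the definition and (Ax). The rules (NEqL) and (NEqR) reduce $\neq_{\mathsf c}$ to this case.

(2) Condition (C1) follows from ($\bot$), (S$_1$) and (Ax). Conditions (C2) and (C3) follow from saturation under the rules for $\to$ and $@$, and under ($\langle\mathsf a\rangle$R). For (C4), we prove the following by induction on $\gamma\in\mathrm{Suf}$:

> If an open $\gamma$-walk leads from $[x]$ to $[y]$, then $-@_x\langle\gamma\rangle y\notin H$.

*Base Case.* If $\gamma$ is empty, then $+@_xy\in H$, and $H$ is not an axiom.

*Inductive Step.* Let $\gamma=\sigma\gamma'$ and $\theta=\langle\gamma'\rangle y$, and suppose $-@_x\langle\sigma\rangle\theta\in H$.

- If $\sigma=\mathsf a$ and the second node of the walk is $[x']$, then ($\langle\mathsf a\rangle$R) gives $-@_{x'}\theta\in H$.
- If $\sigma=j{:}$, then (@R) gives $-@_j\theta\in H$.
- If $\sigma=\varphi?$, the rules for $\to$ and $\bot$ give $-@_x\varphi\in H$ or $-@_x\theta\in H$. Openness excludes the first.

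Each case contradicts the IH.

Now let $-@_x\langle\alpha\blacktriangle\beta\rangle\in H$, and let open $\alpha$- and $\beta$-walks from $[x]$ end at $[y]$ and $[z]$. Saturation under $(\langle\blacktriangle\rangle\mathrm R^+)$ leaves only the possibility $-\langle y{:}\blacktriangle z{:}\rangle\in H$. Item (1) then gives (C4).

(3) Let $(X',H')$ be an extension. By maximality, the restriction of $H'$ to $E(X)$ is $H$. So $\sim$, $R_{\mathsf a}$ and $\approx_{\mathsf c}$ do not change on $X$. By (F), a new member of an old class brings no new mark. ∎

From now on we identify a marked model with its image in an extension. Open walks remain open, certified walks remain certified, and served nodes remain served.

**Lemma 13.**

1. *If $S$ is consistent, there is a position with at most $3n^2$ nominals.*
2. *Let $u$ be a node of a position $(X,H)$ with $|X|+6n^2\le|P|$. In some extension of cost at most $6n^2$, the node $u$ is served in a set consisting of $u$, the named nodes and at most $2n$ further nodes.*

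*Proof.* We first describe a completion procedure. Let $H_1\supseteq S$ be consistent over $E(X\cup Y)$, where either $X=\emptyset$, or $(X,H)$ is a position with $H\subseteq H_1$.

Go through all pairs of a nominal $x\in Y$ and a signed expression $\pm\varphi$ with $\varphi\in\mathrm{Sub}$. Whenever some $y\in P$ allows $\{+@_xy,\pm @_y\varphi\}$ to be added consistently, add it for one such $y$. This introduces at most $2n|Y|$ nominals. Then enlarge the result to a maximal consistent sequent $H'$ over the nominals collected.

Condition (F) is inherited for $x\in X$, and holds by construction for $x\in Y$. Every other nominal $x'$ satisfies $x'\sim x$ for some $x\in Y$. If $H'\cup\{+@_{x'}y,\pm @_y\varphi\}$ is consistent, then by (@5) so is $H'\cup\{+@_xy,\pm @_y\varphi\}$. Hence (F) for $x$ gives (F) for $x'$, and we have a position.

(1) Complete $S$, with $X=\emptyset$ and $Y=K$.

(2) For each positively marked diamond or comparison in $\lambda(u)$, choose a corresponding member of $H$. Apply ($\langle\mathsf a\rangle$L) or ($\langle\blacktriangle\rangle$L) to it, with unused nominals from $P$. Decompose each resulting $+@_x\langle\gamma\rangle y$ step by step:

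- for a modality, use ($\langle\mathsf a\rangle$L) with an unused nominal;
- for a jump, use (@L);
- for a test, use the rules for $\to$ and $\bot$ to pass from $+@_x(\varphi\wedge\theta)$ to $+@_x\varphi$ and $+@_x\theta$.

The sequent stays consistent, and it now records the required successors and certified walks. At most $2n$ new nominals were used: one for each diamond or modality step, and two for each comparison. Completion adds at most $4n^2$ more. ∎

### 5.2 Types and Blocks

An *origin* is a pair $\kappa=(j,\gamma)\in K\times\mathrm{Suf}$. A *walk of $\kappa$* is a $\gamma$-walk from $g(j)$. We write $(u,\beta)\rightsquigarrow(j,\gamma)$ if $\beta=\beta'\gamma$ and an open $\beta'$-walk leads from $u$ to $g(j)$.

A *$\mathsf c$-value* is a class of $\approx_{\mathsf c}$, tagged with $\mathsf c$. By Lemma 12(3), the values of a position embed into those of its extensions, and we identify them accordingly.

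**Definition 14.** The *type* of a $\mathsf c$-value $d$ in a position consists of $\mathsf c$ and three sets of origins.

- $\mathrm{In}(d)$ contains the origins that have an open walk ending in $d$.
- $\mathrm{Req}(d)$ contains the origins that have a certified walk ending in $d$.
- $\mathrm{Out}(d)$ contains $\kappa$ iff there is a node $u$, marked with $-\langle\alpha=_{\mathsf c}\beta\rangle$ or $-\langle\beta=_{\mathsf c}\alpha\rangle$, such that an open $\alpha$-walk from $u$ ends in $d$ and $(u,\beta)\rightsquigarrow\kappa$.

The *profile* of a position is the set of true statements among the following, where $\kappa$, $\kappa'$ and $(j,\beta)$ range over origins.

- **(P1)** $(g(j),\beta)\rightsquigarrow\kappa$.
- **(P2)** $\kappa$ has two open walks ending in different $\mathsf c$-values.
- **(P3)** $\kappa$ has an open walk ending in a $\mathsf c$-value $d$ with $\kappa'\in F(d)$. There is one such statement for each $F\in\{\mathrm{In},\mathrm{Req},\mathrm{Out}\}$.

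A value $d$ is *rigid* if some origin has an open walk and all its open walks end in $d$.

We will use the following immediate facts.

- By (C4), $\mathrm{In}(d)\cap\mathrm{Out}(d)=\emptyset$.
- The profile, and each of the three sets in a type, can only grow under extension.
- There are at most $U=|\mathsf{Cmp}|\,2^{3\nu n}$ types, $Q=O(n^4)$ profile statements, and at most $|\mathsf{Cmp}|\,n^2$ rigid values.
- The values of named nodes are rigid, because $\mathrm{Suf}$ contains the empty list.

**Lemma 15.** *If an extension has the same profile, then it has the same rigid values, with the same witnessing origins and the same types.*

*Proof.* Whether $\kappa$ has an open walk is recorded by (P3), with $\kappa'=\kappa$ and $F=\mathrm{In}$. Whether its open walks all end in one $\mathsf c$-value is recorded by (P2). So $\kappa$ determines a rigid $\mathsf c$-value in one position iff it does so in the other. The two values coincide, since open walks persist. The statements (P3) for $\kappa$ then list the type of this value. ∎

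**Definition 16.** A *block* is a position with sets of nodes $Y_0\subseteq\dots\subseteq Y_n$ such that $Y_0$ is the set of named nodes and, for $t<n$, every node of $Y_t$ is served in $Y_{t+1}$. The block *covers* a value $d$ if every origin in $\mathrm{Req}(d)$ has a certified walk inside $Y_1$ ending in $d$.

**Lemma 17.** *There is a number $\ell=n^{O(n)}$, independent of $P$, with the following property. Let $(X,H)$ be a position with $|X|+\ell\le|P|$, and let $D$ be a set of at most $|\mathsf{Cmp}|\,n^2$ of its values. Then some extension of cost at most $\ell$ carries a block covering every value in $D$.*

*Proof.* For each $d\in D$ and $\kappa\in\mathrm{Req}(d)$, choose a certified walk of $\kappa$ ending in $d$. Serve the named nodes by Lemma 13(2). Let $Y_1$ contain the named nodes, the nodes serving them, and the nodes of the chosen walks. Then $|Y_1|=O(n^5)$.

Given $Y_t$, serve its nodes and add the serving nodes to obtain $Y_{t+1}$. We have $|Y_{t+1}|\le(2n+1)|Y_t|$, so the whole attempt costs $n^{O(n)}$.

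If some $\mathrm{Req}(d)$ with $d\in D$ grew during the attempt, start again from the position reached. This happens at most $|D|\nu n=O(n^4)$ times. The last attempt gives the block. ∎

### 5.3 The Countermodel

Put $M=(U+1)\ell$ and take
$$|P|=3n^2+(Q+1)M=2^{O(n(\nu+\log n))}.$$
Assume that $S$ is consistent.

**A base position.** Start with the position from Lemma 13(1). While some extension of cost at most $M$ has a larger profile, move to it. After at most $Q$ moves we reach a position, the *base*, with at least $M$ nominals of $P$ unused.

All its extensions of cost at most $M$ have the same profile. By Lemma 15, they also have the same rigid values, with the same types. Every position used below is such an extension, and costs are counted from the base.

**A stock of blocks.** For $r\le U+1$, let $\Theta_r$ be the set of types of non-rigid values in extensions of cost at most $r\ell$. These sets increase with $r$, so we can fix $r\le U$ with $\Theta_r=\Theta_{r+1}$.

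For each $\tau\in\Theta_r$, choose an extension of cost at most $r\ell$ with a non-rigid value $d_\tau$ of type $\tau$. By Lemma 17, extend it to a block $\mathfrak B_\tau$ covering $d_\tau$. We call $d_\tau$ the *centre* of $\mathfrak B_\tau$. Choose also a block $\mathfrak B_*$ of cost at most $\ell$ covering all rigid values.

Each of these blocks has cost at most $(r+1)\ell$. Hence the types of all their non-rigid values lie in $\Theta_r$.

**Gluing the values.** Build a possibly infinite tree of blocks. The root carries $\mathfrak B_*$, which has no centre. A vertex $s$ has one child for each non-rigid value $d$ of its block other than the centre. This child carries $\mathfrak B_\tau$, where $\tau$ is the type of $d$ at $s$. Write $\mathfrak A_s$ and $Y^s_t$ for the marked model and the sets of the block at $s$.

Partition the pairs $(s,d)$, where $d$ is a value of $\mathfrak A_s$, into classes called *data*. Each datum has a distinguished member, its *owner*.

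- For rigid $d$, all pairs $(s,d)$ form one datum, owned by the pair at the root.
- If $s'$ is the child of $s$ for $d$, and $d'$ is its centre, then $\{(s,d),(s',d')\}$ is a datum, owned by $(s',d')$.

By construction, the following hold.

- **(O1)** Different values of one $\mathfrak A_s$ belong to different data.
- **(O2)** Let $(o,d^*)$ own the datum of $(s,d)$. Then the block at $o$ covers $d^*$. Moreover, each of the sets $\mathrm{In}$, $\mathrm{Req}$, $\mathrm{Out}$ of $d$ in $\mathfrak A_s$ is contained in the corresponding set of $d^*$ in $\mathfrak A_o$.

**The model $\mathfrak M$.** Its nodes are the named nodes, which have *level* $0$, and the triples $(s,u,t)$ with $1\le t\le n$ and $u\in Y^s_t$ unnamed, which have level $t$.

*Part $s$* consists of the named nodes and the triples with first component $s$. It projects to $\mathfrak A_s$ by fixing the named nodes and sending $(s,u,t)$ to $u$. The assignment $g$ on $K$ is that of the base, and the remaining structure is as follows.

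- A node has the marks of its projection.
- $wR_{\mathsf a}w'$ iff $w$ and $w'$ lie in a common part, their projections are $R_{\mathsf a}$-related, and $w'$ is named or has level one more than $w$.
- The *$\mathsf c$-datum* of a node of part $s$ is the datum of $(s,d)$, where $d$ is the $\mathsf c$-value of its projection. For named nodes this does not depend on $s$. Two nodes are $\approx_{\mathsf c}$-related iff they have the same $\mathsf c$-datum.

Walks inside part $s$ project to walks of $\mathfrak A_s$ with the same marks. Conversely, since the sets $Y_t^s$ increase, we have the following lifting property.

- **(L)** Let $w$ in part $s$ have level $t<n$. Consider a walk of $\mathfrak A_s$ from the projection of $w$, inside $Y^s_{t+1}$, with at most $n-t$ steps. It lifts to a walk from $w$ in part $s$, provided that $t=0$ or that only its last node may be named.

**Lemma 18.** *$\mathfrak M$ is coherent.*

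*Proof.* Conditions (C1)–(C3) transfer along the projections. For (C4), let $w$ in part $s$ be marked with $-\langle\alpha\blacktriangle\beta\rangle$, and let $u$ be its projection.

Consider an open $\alpha$-walk from $w$. If it meets no named node, call it *local*. It then stays in part $s$ and projects to $\mathfrak A_s$.

Otherwise, cut the walk at each visit to a named node. Every piece lies in a single part, and the first lies in part $s$. The last piece is a walk of some origin $\kappa$, and we call the whole walk *remote via $\kappa$*. Each middle piece establishes a statement (P1) in some block, hence also in $\mathfrak A_s$. Therefore $(u,\alpha)\rightsquigarrow\kappa$ in $\mathfrak A_s$. The same analysis applies to $\beta$.

Take an open $\alpha$-walk and an open $\beta$-walk from $w$.

*Case $=_{\mathsf c}$.* Suppose their ends have the same $\mathsf c$-datum, with owner $(o,d^*)$. If one of the walks is remote via $\kappa$, then its last piece and (O2) give $\kappa\in\mathrm{In}(d^*)$ in $\mathfrak A_o$.

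- If both are local, then by (O1) their projections violate (C4) in $\mathfrak A_s$.
- Suppose one is local and the other is remote via $\kappa$. The projection of the local walk ends in a value $d$ with $\kappa\in\mathrm{Out}(d)$ in $\mathfrak A_s$. By (O2), $\kappa\in\mathrm{In}(d^*)\cap\mathrm{Out}(d^*)$, which is impossible.
- Suppose they are remote via $\kappa$ and $\kappa'$. Then both origins have open walks ending in $d^*$ in $\mathfrak A_o$. By (P3), they have open walks ending in a common $\mathsf c$-value in $\mathfrak A_s$. Since $(u,\alpha)\rightsquigarrow\kappa$ and $(u,\beta)\rightsquigarrow\kappa'$, this violates (C4) in $\mathfrak A_s$.

*Case $\neq_{\mathsf c}$.* Both $\alpha$ and $\beta$ have open walks from $u$ in $\mathfrak A_s$. For a local walk this follows by projection, and for a remote one by (P3). By (C4) in $\mathfrak A_s$, all open $\alpha$- and $\beta$-walks from $u$ end in one $\mathsf c$-value $d$.

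So a local walk from $w$ ends with the datum of $(s,d)$. If a walk is remote via $\kappa$, then $\kappa$ has open walks in $\mathfrak A_s$, and they all end in $d$. Thus $d$ is rigid, and by Lemma 15 the open walks of $\kappa$ end in $d$ in every block. The remote walk therefore also ends with the datum of $(s,d)$. Hence the two ends are $\approx_{\mathsf c}$-related, as required. ∎

Make $\mathfrak M$ a model by putting $V(p)=\{w:+p\in\lambda(w)\}$ and extending $g$ arbitrarily.

**Lemma 19.** *Let $w$ have level $t$, and let $\varphi\in\mathrm{Sub}$ have size at most $n-t$. If $+\varphi\in\lambda(w)$, then $\varphi$ holds at $w$. If $-\varphi\in\lambda(w)$, then $\varphi$ fails at $w$.*

*Proof.* We use induction on the size of $\varphi$.

*Base Case.* Atoms are covered by (C1).

*Inductive Step.* Implications and $@_j\psi$ are covered by (C2). The level rises by at most one in each step of a walk. So the IH applies to the argument of a diamond at any successor of $w$, and to every test along a walk from $w$ for a side of a comparison $\varphi$.

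Let $w$ lie in part $s$, with projection $u$. Since $t<n$, the node $u$ is served in $Y^s_{t+1}$.

*Case $-\langle\mathsf a\rangle\psi$.* Use (C3) and the IH.

*Case $+\langle\mathsf a\rangle\psi$.* Lift the serving edge by (L), and use the IH.

*Case $-\langle\alpha\blacktriangle\beta\rangle$.* By the IH, an $\alpha$- or $\beta$-walk from $w$ with true tests is open. Now use (C4).

*Case $+\langle\alpha\blacktriangle\beta\rangle$.* Let $\mathsf c$ be the comparison symbol in $\blacktriangle$. There are certified $\alpha$- and $\beta$-walks from $u$ inside $Y^s_{t+1}$ with ends $v\blacktriangle v'$. Let $d$ be the $\mathsf c$-value of $v$. We find a certified $\alpha$-walk from $w$ that ends with the datum of $(s,d)$.

If the given $\alpha$-walk meets no named node, lift it by (L). Otherwise lift it up to its first named node $g(j)$, and let $\gamma$ be the remaining suffix. Then $(j,\gamma)\in\mathrm{Req}(d)$ in $\mathfrak A_s$. Let $(o,d^*)$ be the owner of the datum. By (O2), the origin $(j,\gamma)$ has a certified walk inside $Y^o_1$ ending in $d^*$. Lift this walk to part $o$ by (L), and append it.

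Do the same for $\beta$. By (O1), the two new ends are related by $\blacktriangle$. By the IH, all tests on the two walks are true. ∎

**Theorem 20 (Bounded Completeness).** *If $S$ is valid, it has a cut-free $\mathbf G^+$-proof made of sequents over $E(P)$, where $|P|=2^{O(n(\nu+\log n))}$.*

*Proof.* Otherwise $S$ is consistent, and we obtain $\mathfrak M$. If $\pm @_j\varphi\in S$, then $\pm\varphi\in\lambda(g(j))$, and Lemma 19 applies at level $0$. The members $\pm\langle j{:}\blacktriangle k{:}\rangle$ of $S$ are handled by Lemma 12(1) and (O1). So $\mathfrak M$ falsifies $S$. ∎

## 6 Cut Elimination

### 6.1 Upper Bounds

**Theorem 21 (Bounded Cut Elimination).** *A sequent is valid iff it is provable in $\mathbf G$ iff it has a cut-free proof in $\mathbf G^+$. If it has size $n$ and $\nu$ nominals, the cut-free proof can be chosen with*

- *at most $\exp_1(f)$ nominals in total,*
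- *height at most $\exp_2(f)$, and*
- *at most $\exp_3(f)$ symbols,*

*where $f=O(n(\nu+\log n))=O(n^2)$.*

*Proof.* The equivalences follow from Lemmas 7 and 8 and Thm. 20. Among the cut-free proofs over $E(P)$, take one of least size. No sequent repeats on a branch, since the lower subproof could be replaced by the upper one. So its height is at most $4^{|E(P)|}=2^{O(n|P|^2)}$. Each rule has at most three premisses, and each sequent has size $O(n^2|P|^2)$. This gives the last bound. ∎

By Lemma 8, the same bounds hold in $\mathbf G$ for proofs whose only cuts are on expressions $@_j\langle\alpha\rangle k$, with $\alpha$ a side of a comparison in the end-sequent.

### 6.2 Short Proofs with Cut

For the rest of this section, assume that there are four distinct modalities $\mathsf a,\mathsf b,\mathsf s_0,\mathsf s_1$ and a comparison, whose subscript we omit.

**Definition 22.** Let $m\ge1$. For $e\in\{0,1\}$ and $0\le h<m$, put
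$$\pi_e:=\langle\mathsf b\,p_e?=\epsilon\rangle,\qquad \mu_0:=\pi_0\vee\pi_1,\qquad \mu_1:=[\mathsf b]\mu_0,\qquad \mathit{done}:=\mu_0\wedge\mu_1,$$
$$B_h:=\langle\epsilon=i{:}\,\mathsf a\,q_h?\rangle,\qquad L^0_e:=\bot,\qquad L_e^{h+1}:=(\neg B_h\wedge[\mathsf s_e]B_h)\vee\big((B_h\to[\mathsf s_e]B_h)\wedge L_e^h\big),$$
$$\Phi:=\mathit{done}\vee\bigwedge_{e}\big(\langle\mathsf s_e=i{:}\,\mathsf a\rangle\wedge L^m_e\big),\qquad \Psi:=\langle\epsilon=i{:}\rangle\vee\bigvee_e\langle\epsilon=i{:}\,\mathsf a\,(\neg\mu_e)?\,\mathsf s_e\rangle .$$
With $\eta:=\langle\mathsf b\rangle\Psi$, the sequent $S_m$ is
$$@_i\langle\mathsf a\rangle i,\ @_i[\mathsf a]\Phi\ \vdash\ @_i\langle\mathsf a\rangle\langle\mathsf b\rangle\eta .$$

The size of $S_m$ is $O(m)$. Call the $\mathsf a$-successors of $g(i)$ *cells*. The bits $B_h$ depend only on the data value of a node, and they form a counter. The expression $L_e^m$ implies that every $\mathsf s_e$-successor has a larger counter. A node satisfying $\mathit{done}$ has a $\mathsf{bb}$-successor with the same data value.

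The proof below selects, among the cells that are not done, one with the largest counter.

**Lemma 23.** *$S_m$ has a proof in $\mathbf G$ with $m^{O(1)}$ symbols.*

*Proof.* We work upwards from $S_m$. To *infer* an expression means to add it to the antecedent by (Cut). Each left premiss will be an instance of one of finitely many valid sequents that do not depend on $m$. By Thm. 21 and Lemma 9, it has a polynomial proof. There will be $O(m)$ steps, each adding expressions of size $O(m)$.

*Step 1.* Infer $@_i\langle\mathsf a\rangle C_m$, where $C_m:=\neg\mathit{done}$. The left premiss is
$$@_i\langle\mathsf a\rangle i\vdash @_i\langle\mathsf a\rangle C_m,\ @_i\langle\mathsf a\rangle\langle\mathsf b\rangle\eta .$$
It is valid: if the cell $g(i)$ is done, then one of its $\mathsf{bb}$-successors satisfies $\langle\epsilon=i{:}\rangle$.

*Step 2.* For $h=m-1,\dots,0$, put
$$D_h:=C_{h+1}\wedge\big(@_i\langle\mathsf a\rangle(C_{h+1}\wedge B_h)\to B_h\big).$$
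From $@_i\langle\mathsf a\rangle C_{h+1}$ infer $@_i\langle\mathsf a\rangle D_h$. This is valid, since we may pick a $C_{h+1}$-cell satisfying $B_h$ if there is one, and any $C_{h+1}$-cell otherwise.

Apply ($\langle\mathsf a\rangle$L) with a new nominal $j_h$, obtaining $@_i\langle\mathsf a\rangle j_h$ and $@_{j_h}D_h$. Put
$$C_h:=C_{h+1}\wedge(@_{j_h}B_h\to B_h),$$
and infer $@_i\langle\mathsf a\rangle C_h$, which is witnessed by $j_h$. Both inferences remain valid with proposition symbols in place of $C_{h+1}$ and $B_h$.

*Step 3.* Apply ($\langle\mathsf a\rangle$L) to $@_i\langle\mathsf a\rangle C_0$, obtaining $@_i\langle\mathsf a\rangle u$ and $@_uC_0$ for a new nominal $u$. Infer $@_uC_1,\dots,@_uC_m$ in turn. Using $@_i[\mathsf a]\Phi$, infer $@_u\langle\mathsf s_e=i{:}\,\mathsf a\rangle$ and $@_uL_e^m$ for both $e$. Here $L_0^m$ and $L^m_1$ are treated as proposition symbols.

*Step 4.* Fix $e$. Apply ($\langle\blacktriangle\rangle$L), obtaining, for new $v,v'$,
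$$@_u\langle\mathsf s_e\rangle v,\qquad @_u@_i\langle\mathsf a\rangle v',\qquad\langle v{:}=v'{:}\rangle.\tag{$*$}$$
Put $J_h:=@_{v'}\big(\neg\mathit{done}\to(C_h\wedge @_uL_e^h)\big)$. Infer $J_m$ from $@_uL_e^m$. Then, for $h=m-1,\dots,0$, infer $J_h$ from $J_{h+1}$, $@_{j_h}D_h$, $@_uC_h$ and $(*)$.

To see that this is valid, suppose that $v'$ is not done. Then $v'$ is a $C_{h+1}$-cell. So $B_h$ at $v'$ implies $B_h$ at $j_h$, which implies $B_h$ at $u$. Also, $[\mathsf s_e]B_h$ at $u$ implies $B_h$ at $v$, and hence at $v'$.

These implications exclude the first disjunct of $L_e^{h+1}$ at $u$. The second disjunct gives $L^h_e$ at $u$, and shows that $B_h$ at $u$ implies $B_h$ at $v'$. Therefore $B_h$ at $j_h$ implies $B_h$ at $v'$, and $v'$ satisfies $C_h$. This argument treats $C_{h+1}$, $L_e^h$ and $q_h$ as proposition symbols.

*Step 5.* Infer $@_u\mu_e$, with left premiss
$$J_0,\ (*),\ @_i\langle\mathsf a\rangle u\ \vdash\ @_u\mu_e,\ @_i\langle\mathsf a\rangle\langle\mathsf b\rangle\eta .$$
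This is valid. Since $L^0_e=\bot$, the cell $v'$ is done. So it has a $\mathsf{bb}$-successor with the data value of $v$. If $\mu_e$ fails at $u$, this successor satisfies $\Psi$.

After Steps 4 and 5 for both $e$, the antecedent contains $@_u\mu_0$, $@_u\mu_1$ and $@_u\neg\mathit{done}$. One more instance of a fixed valid sequent, with weakenings, closes the proof. ∎

### 6.3 Lower Bounds

Fix a cut-free $\mathbf G^+$-proof $\mathscr D$ of $S_m$.

Members of antecedents are *positive*, and members of consequents are *negative*. Polarity is reversed in the left argument of $\to$. It is kept in all other immediate subexpressions, including the tests of a comparison. By inspection, a cut-free inference read upwards adds only atomic facts, subexpressions with their polarities, and expressions $@_j\langle\alpha\rangle k$ with the polarity of the comparison they come from. Reading off the polarities in $S_m$ gives the next lemma.

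**Lemma 24.** *Every sequent of $\mathscr D$ is over some set $E(X)$ formed from $S_m$. Moreover:*

1. *$\pi_0$ and $\pi_1$ occur only positively, and $\eta$ occurs only negatively.*
2. *Every positive diamond has the form $\langle\sigma\rangle k$ or $\langle\sigma\rangle(p\wedge k)$, with $\sigma$ a modality, $p$ a proposition symbol and $k$ a nominal.*
3. *Every positive comparison under an $@$ is one of $B_h$, $\langle\mathsf s_e=i{:}\,\mathsf a\rangle$ and $\pi_e$.*

Let $T$ be the tree of binary strings of length less than $2^m$, with the empty string $\rho$ as root. Then $|T|=\exp_2(m)-1$.

**Definition 25.** For a *colouring* $\chi:T\to\{0,1\}$, the structure $\mathfrak N_\chi$ has three nodes $x_w,y_w,z_w$ for each $w\in T$. We call $w$ their *index*. Two nodes have the same data value iff they have the same index. The edges are
$$x_\rho R_{\mathsf a}x_w,\qquad x_wR_{\mathsf s_e}x_{we},\qquad x_wR_{\mathsf b}y_wR_{\mathsf b}z_w .$$
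The symbol $q_h$ holds exactly at those $x_w$ for which bit $h$ of the length $|w|$ is $1$. The symbol $p_e$ holds exactly at those $y_w$ and $z_w$ with $\chi(w)=e$.

Let $g$ be an assignment with $g(i)=x_\rho$, and let $Z\subseteq T$. We evaluate expressions *under $(g,Z)$* in $\mathfrak N_\chi$, but read $\eta$, and the occurrences of $\pi_0,\pi_1$ outside $\eta$, as proposition symbols with the following meaning.

- $\eta$ fails at the nodes $y_w$ and holds elsewhere.
- $\pi_e$ holds at $x_w$ iff $\chi(w)=e$ and either $w$ is a leaf or $w0\in Z$.
- $\pi_e$ holds at $y_w$ iff $\chi(w)=e$ and either $w$ is a leaf or $w1\in Z$.
- $\pi_e$ fails at $z_w$.

We think of $Z$ as a set of pebbles on $T$.

**Lemma 26.**

1. *$S_m$ is falsified under every $(g,Z)$.*
2. *If $\rho\ne w\in Z$, then $\Psi$ fails at $z_w$ under $(g,Z)$.*

*Suppose further that a sequent of $\mathscr D$ is falsified under $(g,Z)$. Then:*

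3. *It is falsified under $(g,Z')$ for every $Z'\supseteq Z$.*
4. *The nominal $i$ occurs in it.*
5. *It is falsified under $(g,Z\cap W)$, where $W$ consists of the indices of the nodes denoted by its nominals, together with their children in $T$.*

*Proof.* Under $(g,Z)$, the expression $\mu_e$ holds at $x_w$ iff $w$ is a leaf or $we\in Z$. Consequently:

$(\dagger)$ $\ \langle\epsilon=i{:}\,\mathsf a\,(\neg\mu_e)?\,\mathsf s_e\rangle$ holds at a node of index $w$ iff $w$ ends in $e$ and $w\notin Z$.

(1) If $w$ is a leaf, then $x_w$ satisfies $\mathit{done}$. Otherwise it satisfies the second disjunct of $\Phi$, since its only $\mathsf s_e$-successor is a cell with counter $|w|+1$. So the antecedent is true. The consequent is false because $\eta$ fails at every $y_w$.

(2) This follows from $(\dagger)$.

(3) The $\pi_e$ occur only positively, and their extensions grow with $Z$.

(4) Wherever $\pi_e$ holds under $(g,Z)$, it holds in $\mathfrak N_\chi$ in the ordinary sense. If $\eta$ did not occur in the sequent, positivity would thus give an ordinary countermodel. But the sequent is provable. So $\eta$ occurs in it, and $\eta$ contains $i$.

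(5) By Lemma 24, each member $@_j\theta$ is built by $\to$ and $@$ from atoms, diamonds and comparisons that are evaluated at $g(j)$ or $g(i)$. Only those containing some $\pi_e$ outside $\eta$ can depend on $Z$. They are the following.

- $\pi_e$ and $\langle\mathsf b\rangle\neg\mu_0$. At index $w$, these depend only on $Z\cap\{w0,w1\}$.
- $\langle\mathsf a\rangle\neg\Phi$. By the proof of (1), this fails everywhere, for every $Z$.
- The comparisons in $(\dagger)$. At index $w$, these depend only on whether $w\in Z$.
- $\langle\mathsf a\rangle(\neg\mu_e\wedge\langle\mathsf s_e\rangle k)$. This depends only on whether the index of $g(k)$ is in $Z$.

In each case, only $Z\cap W$ matters. ∎

Given $g$, a *firing of $w$* is an application of ($\langle\mathsf b\rangle$R) to an expression $@_j\eta$ with $g(j)=y_w$.

**Lemma 27.** *For each colouring $\chi$ there is a path in $\mathscr D$, starting at the end-sequent, with a pair $(g,Z)$ attached to each of its sequents, such that the following hold.*

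1. *The set $Z$ is initially empty, and the path stops at the conclusion of a firing of $\rho$.*
2. *A string $w$ enters $Z$ only at a firing of $w$. At the conclusion of any firing of $w$ on the path, all children of $w$ are in $Z$.*
3. *$|Z|$ is at most three times the number of nominals in the sequent.*
4. *The assignments $g$ are determined by the path, independently of $\chi$.*
5. *The node $y_w$ enters the range of $g$ only by an application of $(\langle\blacktriangle\rangle\mathrm L)$ to some $@_j\pi_{\chi(w)}$ with $g(j)=x_w$.*

*Proof.* We move upwards and maintain two invariants.

- **(I1)** The current sequent is falsified under $(g,Z)$. The assignment $g$ sends $i$, and every nominal absent from the sequent, to $x_\rho$.
- **(I2)** Let $w$ not be a leaf. If $y_w$ is in the range of $g$, then $w0\in Z$. If $z_w$ is in the range of $g$, then $w0,w1\in Z$.

Start with $g$ constantly $x_\rho$ and $Z=\emptyset$, using Lemma 26(1). By (I1), the current sequent is never an axiom. By Lemma 26(4), $i$ is never an eigen-nominal on the path. Consider the rule that concludes the current sequent.

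*Case of a firing.* Suppose ($\langle\mathsf b\rangle$R) is applied to $@_j\eta$, with $@_j\langle\mathsf b\rangle k$ in the antecedent. By (I1), $g(j)=y_w$ and $g(k)=z_w$ for some $w$. By (I2), the children of $w$ are in $Z$. If $w=\rho$, stop. Otherwise add $w$ to $Z$. The premiss is then falsified, by Lemma 26(2) and (3).

*Case of any other rule without eigen-nominals.* By Lemma 24(1), the rule decomposes none of $\eta,\pi_0,\pi_1$. It thus remains a correct inference when these are read as proposition symbols. By Lemma 7, some premiss is falsified under $(g,Z)$. Move to it.

*Cases (Nom) and $(\langle\sigma\rangle\mathrm L)$.* For (Nom), give the new nominal the denotation of the nominal it aliases. For a diamond, Lemma 24(2) shows that its only possible witness is $g(k)$, so we assign this node. The premiss is falsified, and the range of $g$ does not grow.

*Case $(\langle\blacktriangle\rangle\mathrm L)$.* The principal comparison holds under $(g,Z)$ at a node $v$, say of index $w$. By Lemma 24(3), we can assign the eigen-nominals as follows:

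- $(v,x_w)$ for $B_h$;
- $(x_{we},x_{we})$ for $\langle\mathsf s_e=i{:}\,\mathsf a\rangle$;
- $(y_w,x_w)$ for $\pi_e$ at $x_w$;
- $(z_w,y_w)$ for $\pi_e$ at $y_w$.

In the last two cases $e=\chi(w)$. In every case the premiss is falsified.

For (I2), let $w$ not be a leaf. In the third case, the truth of $\pi_e$ gives $w0\in Z$. In the fourth it gives $w1\in Z$, and $w0\in Z$ holds because $y_w$ was already in the range.

After each move, reset $g$ to $x_\rho$ on the nominals absent from the new sequent, and replace $Z$ by $Z\cap W$. This preserves (I1) by Lemma 26(5), preserves (I2) by the definition of $W$, and gives item 3.

Since $\mathscr D$ is finite, the process stops, and it can only stop at a firing of $\rho$. Items 2, 4 and 5 are visible from the cases. ∎

**Theorem 28 (Lower Bounds).** *Assume that there are at least four modalities and one comparison. For $m\geq1$, the sequent $S_m$ has size $O(m)$, one nominal, and a $\mathbf G$-proof with $m^{O(1)}$ symbols. Every cut-free $\mathbf G^+$-proof of $S_m$ has*
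$$\text{width}\ \ge\ \frac{2^m-1}{3},\qquad\text{height}\ \ge\ 2^{2^m},\qquad\text{size}\ \ge\ 2^{2^{2^m}-1}.$$

*Proof.* The short proof is given by Lemma 23. For the lower bounds, consider the paths from Lemma 27.

*Height.* The root $\rho$ fires, and a string fires only after its children have fired. So every $w\in T$ fires on the path. The branch therefore contains at least $|T|$ inferences, and at least $|T|+1=2^{2^m}$ sequents.

*Width.* We use the pebbling argument of [12]. Add $\rho$ to $Z$ at the final firing, and consider the first moment at which $Z$ meets every leaf-to-root path of $T$.

The string just added lies on a previously free path. It must be a leaf, since otherwise that path would pass through one of its children, which are in $Z$. There are $2^m-1$ subtrees hanging off this path, and each must already contain an element of $Z$. So $|Z|\ge2^m-1$ at the conclusion of this firing. Now apply Lemma 27(3).

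*Size.* Suppose the paths for $\chi$ and $\chi'$ stop at the same vertex of $\mathscr D$. Since $\mathscr D$ is a tree, they coincide. By Lemma 27(4), they carry the same assignments.

Every $w$ fires, so $y_w$ enters the range of $g$ at some inference. By Lemma 27(5), its principal expression is both $@_j\pi_{\chi(w)}$ and $@_j\pi_{\chi'(w)}$. Hence $\chi=\chi'$. So $\mathscr D$ has at least $2^{|T|}$ vertices. ∎

**Corollary 29.** *Assume that there are at least four modalities and one comparison. Over the sequents that have a $\mathbf G$-proof with at most $s$ symbols, the worst-case size of a smallest cut-free $\mathbf G^+$-proof is $\exp_3(s^{\Theta(1)})$.*

*Proof.* Such a sequent has size at most $s$, so Thm. 21 gives the upper bound. Thm. 28 gives the lower bound. ∎

**Remark.** The lower bounds on height and size also apply to a stepwise repair of $\mathbf G$. Admit expressions $\langle j{:}\gamma\blacktriangle k{:}\gamma'\rangle$ in consequents. Add the sequent versions of the tableau rules of [4] that decompose a negated comparison one step at a time, namely (int$_2$), ($\neg$child), ($\neg$test), ($\neg @$) and (com$_2$).

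These rules have no eigen-nominals, satisfy Lemma 7, and preserve items 1–3 of Lemma 24. They therefore fall under the second case in the proof of Lemma 27. Omitting the replacement of $Z$ by $Z\cap W$, which served only to bound the width, gives the same bounds on height and size.

## 7 Final Remarks

Once the right rule for comparisons is corrected, cut elimination for $\mathrm{HXPath_D}$ has an elementary bound that depends only on the end-sequent. With four modalities and one comparison, the numbers of exponentials needed for width, height and tree size are exactly one, two and three.

The top exponent is not determined exactly. For sequents of size $n$ with one nominal, it lies between $\Omega(n)$ and $O(n\log n)$. Also, our upper bound is semantic: the cut-free proof can be found by a finite search over $E(P)$, but we do not give local cut reductions that attain the bound.

## References

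1. C. Areces, V. Cassano, D. Dutto, R. Fervari. *Sequent Calculi for Data-Aware Modal Logics.* LSFA 2025. arXiv:2510.01868.
2. C. Areces, V. Cassano, D. Dutto, R. Fervari. *Sequent Calculi for Data-Aware Modal Logics* (technical companion). arXiv:2505.17240, 2025.
3. C. Areces, R. Fervari. *Axiomatizing Hybrid XPath with Data.* Logical Methods in Computer Science 17(3), 2021.
4. C. Areces, V. Cassano, R. Fervari. *Data-Aware Hybrid Tableaux.* Logical Methods in Computer Science 21(4), 2025. arXiv:2406.12090.
5. C. Areces, R. Fervari, N. Seiler. *Tableaux for Hybrid XPath with Data.* EPIA 2017.
6. D. Baelde, S. Lunel, S. Schmitz. *A Sequent Calculus for a Modal Logic on Finite Data Trees.* CSL 2016.
7. P. Blackburn, J. Seligman. *Hybrid Languages.* Journal of Logic, Language and Information 4, 1995.
8. T. Braüner. *Hybrid Logic and its Proof-Theory.* Springer, 2011.
9. B. Motik, R. Shearer, I. Horrocks. *Hypertableau Reasoning for Description Logics.* Journal of Artificial Intelligence Research 36, 2009.
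10. S. Negri. *Proof Analysis in Modal Logic.* Journal of Philosophical Logic 34, 2005.
11. V. P. Orevkov. *Lower Bounds for Increasing Complexity of Derivations after Cut Elimination.* Journal of Soviet Mathematics 20, 1982.
12. M. S. Paterson, C. E. Hewitt. *Comparative Schematology.* Project MAC Conference on Concurrent Systems and Parallel Computation, 1970.
13. K. Schütte. *Syntactical and Semantical Properties of Simple Type Theory.* Journal of Symbolic Logic 25, 1960.
14. R. Statman. *Lower Bounds on Herbrand's Theorem.* Proceedings of the American Mathematical Society 75, 1979.
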